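\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\F}{\mathcal{F}_{(\alpha,\beta)}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}

\title{A short proof of two-grid convergence for two-dimensional\\
space-fractional diffusion equations with constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a two-dimensional space-fractional diffusion equation with constant coefficients, equal on the left and on the right, discretized by the Crank--Nicolson scheme and the weighted and shifted Gr\"unwald formula. A theorem of Moghaderi, Dehghan, Donatelli and Mazza asserts the uniform convergence of the Galerkin two-grid method with damped Jacobi smoothing and bilinear interpolation. We give a short self-contained proof, based on the signs of the weights, a one-dimensional interpolation estimate and an inequality for commuting projectors.

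For every relaxation parameter allowed in that theorem, we obtain the convergence factor bound $\sqrt{1-\delta\rho/2}$. Here $\delta$ is an explicit smoothing constant, and $\rho$ is the share of the matrix diagonal that comes from the weaker space direction. The original statement needs a correction: the convergence is not uniform as $\rho\to0$, a case that its hypotheses allow. Along grids refined in both directions, the smoothing and approximation properties hold with uniform constants if and only if $\delta\rho$ stays away from zero. Our proof therefore covers all the cases in which the original conclusion is true.
\end{abstract}

\noindent\textbf{Keywords:} fractional diffusion equations; CN-WSGD scheme; Toeplitz matrices; two-grid method; anisotropy

\section{Introduction}

Space-fractional diffusion equations (FDEs) model anomalous transport by means of nonlocal derivatives of order between one and two. A common second order discretization is the CN-WSGD scheme of Tian, Zhou and Deng \cite{TZD}, which couples Crank--Nicolson time stepping with weighted and shifted Gr\"unwald differences. On uniform grids it produces dense and ill-conditioned Toeplitz-like systems, for which multigrid is a natural solver.

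Two-grid proofs for such systems usually verify the smoothing and approximation properties of Ruge and St\"uben \cite{RS}. The second property is the harder one. In one dimension, Chan, Chang and Sun \cite{CCS} obtained it for Toeplitz matrices by comparison with the discrete Laplacian. Their argument was applied to FDEs in \cite{PS,CWCD} and to other nonlocal models in \cite{CD}.

For the two-dimensional CN-WSGD scheme, the result is Theorem~4.6 of Moghaderi, Dehghan, Donatelli and Mazza \cite{MDDM}. Their proof computes the symbol in closed form and studies its zero in polar form. It then invokes the two-grid theory of the two-level $\tau$ algebra \cite{Serra}, and returns to Toeplitz matrices through two comparison results. A shorter route was recently followed by Hu and Zhang \cite{HZ} for the first order Gr\"unwald scheme. They bound the closed form of the symbol from below by a multiple of $2-\cos\theta_1-\cos\theta_2$. They then quote the two-dimensional approximation property from the theory of block Toeplitz matrices (see \cite{SJC} and \cite[Lemma~3.3]{HZ}).

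In this paper we prove the theorem without a closed form of the symbol, without any two-dimensional interpolation formula and without quoting any multigrid result. The symbol is a nonnegative combination of the functions $1-\cos k\theta$, and we keep only the first term. We also replace interpolation by \emph{orthogonal} projection onto the coarse space, after which the passage from one to two dimensions takes one line. The whole proof consists of Proposition~\ref{pro:symbol} and Subsection~\ref{sec:conv}. It gives explicit constants, and it does not need the odd grid sizes or the distinct fractional orders assumed in \cite[Lemma~4.4 and Proposition~3.9]{MDDM}.

The individual ingredients are known. The one-dimensional step is that of \cite{CCS,PS}, and the decomposition into Laplacian-like terms appears in \cite{CD}. The smoothing estimate and the final Cauchy--Schwarz step are those of \cite{RS}. Tensor products of orthogonal projectors are a standard tool of spline approximation, used for multigrid in \cite{HT}. What we add is their combination into a direct proof, and the exact range of validity of the theorem.

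This range is smaller than stated in \cite{MDDM}. With the notation of Section~\ref{sec:setting}, it is claimed there that, if $1/r=o(1)$ and $s/r=\mathcal O(1)$, then the two properties hold and the convergence factor is at most a constant $c<1$ independent of $N$, $\alpha$ and $\beta$. \emph{Read literally, this is false}, as the two examples of Section~\ref{sec:ex} show. The argument of \cite{MDDM} treats the symbol as fixed, whereas it varies with $\alpha$, $\beta$ and $s/r$. We prove independence of $N$ for every fixed symbol. We prove independence of $N$, $\alpha$ and $\beta$ whenever the product $\delta\rho$, defined in \eqref{eq:rho} and \eqref{eq:delta}, stays away from zero. We also show that this condition is necessary for the two properties to hold uniformly under grid refinement. The loss of uniformity comes from anisotropy, whose effect on multigrid for FDEs was addressed in \cite{DKMT}.

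Section~\ref{sec:setting} fixes the notation and Section~\ref{sec:spectral} bounds the symbol. Section~\ref{sec:mgm} proves the convergence theorem and then, separately, its sharpness. Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:concl} concludes.

\section{Problem setting: the CN-WSGD matrix}\label{sec:setting}

On a rectangle, with homogeneous Dirichlet conditions, consider
\[
\frac{\partial u}{\partial t}
=d\left(\frac{\partial^\alpha u}{\partial_+x^\alpha}+\frac{\partial^\alpha u}{\partial_-x^\alpha}\right)
+e\left(\frac{\partial^\beta u}{\partial_+y^\beta}+\frac{\partial^\beta u}{\partial_-y^\beta}\right)+v,
\]
where the derivatives are of Riemann--Liouville type, $\alpha,\beta\in(1,2]$, and $d,e>0$ are constants. Take $N=n_1n_2$ interior nodes, with $n_1,n_2\ge2$. Let $h_x,h_y,\triangle t$ be the step sizes, and put $r=\triangle t/(2h_x^\alpha)$ and $s=\triangle t/(2h_y^\beta)$.

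For $\gamma\in(1,2]$, the weights of the scheme and the associated symbol are
\begin{equation}\label{eq:weights}
g_k=(-1)^k\binom{\gamma}{k},\qquad
w_k=\frac{\gamma}{2}\,g_k+\frac{2-\gamma}{2}\,g_{k-1},\qquad
q_\gamma(\theta)=-2\sum_{k\ge0}w_k\cos((k-1)\theta),
\end{equation}
with $g_{-1}=0$. Let $T_n(f)=[f_{i-j}]_{i,j=1}^n$ be the Toeplitz matrix of the Fourier coefficients of $f$. The matrix to be inverted at each time step is $\frac1rI_N+A_N$, where
\begin{equation}\label{eq:A}
A_N=d\,I_{n_2}\otimes T_{n_1}(q_\alpha)+e\,\frac sr\,T_{n_2}(q_\beta)\otimes I_{n_1}
\end{equation}
is the two-level Toeplitz matrix with symbol
\[
\F(\theta_1,\theta_2)=d\,q_\alpha(\theta_1)+e\,\frac sr\,q_\beta(\theta_2).
\]
The theorem of \cite{MDDM} concerns $A_N$. The term $\frac1rI_N$ is restored in Remark~\ref{rem:variants}.

For Hermitian matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. We write $\|\x\|$ for the Euclidean norm, and $\|\x\|_X^2=\x^*X\x$. Since
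\[
\x^*T_n(f)\x=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\Big|\sum_{j}x_j{\rm e}^{\mathbf ij\theta}\Big|^2d\theta,
\]
an inequality between real symbols gives the same inequality between their Toeplitz matrices.

\section{Spectral bounds for the coefficient matrix}\label{sec:spectral}

\begin{pro}\label{pro:symbol}
Let $\gamma\in(1,2]$ and $b_\gamma=(\gamma-1)(\gamma+2)$. Then $q_\gamma$ has mean value $b_\gamma$, and
\[
\frac{b_\gamma}{2}\,(1-\cos\theta)\le q_\gamma(\theta)\le 2b_\gamma .
\]
\end{pro}

\begin{proof}
We have $g_0=1$, $g_1=-\gamma$ and
\begin{equation}\label{eq:g}
g_k=\frac{\gamma(\gamma-1)}{k(k-1)}\prod_{j=1}^{k-2}\Big(1-\frac{\gamma-1}{j}\Big)\ge0,\qquad k\ge2.
\end{equation}
So $\sum_k g_k$ converges absolutely, and its sum is $(1-1)^\gamma=0$ by the binomial series. Hence $\sum_kw_k=0$, and $w_k\ge0$ for $k\ge3$. Also $-2w_1=b_\gamma$ and $w_0+w_2=\gamma b_\gamma/4$. Adding $2\sum_kw_k=0$ to $q_\gamma$ gives
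\begin{equation}\label{eq:sum}
q_\gamma(\theta)=2\sum_{k\ge1}c_k(1-\cos k\theta),\qquad
c_1=\frac{\gamma b_\gamma}{4},\qquad c_k=w_{k+1}\ge0\quad(k\ge2).
\end{equation}
The mean value is $2\sum_kc_k=-2w_1=b_\gamma$. The first term gives the lower bound, and $1-\cos k\theta\le2$ gives the upper bound.
\end{proof}

Thus $A_N$ is positive definite, $A_N\le\|\F\|_\infty I_N$, and the diagonal of $A_N$ is $D_N=a_0I_N$, where we set
\begin{equation}\label{eq:rho}
a_x=d\,b_\alpha,\qquad a_y=e\,\frac sr\,b_\beta,\qquad a_0=a_x+a_y,\qquad
\rho=\frac{\min\{a_x,a_y\}}{a_0}\in\Big(0,\frac12\Big].
\end{equation}
Moreover, $a_0\le\|\F\|_\infty\le2a_0$.

\section{The two-grid method}\label{sec:mgm}

We use the method of \cite{MDDM}. Among the nodes $1,\dots,n$, the coarse ones are $n-1,n-3,\dots$, and $K_n$ consists of the corresponding columns of $I_n$. Linear interpolation is the full-rank matrix $J_n=T_n(1+\cos\theta)K_n$. It keeps the value at each coarse node and assigns to every other node the mean of its two neighbours, with the value zero at $0$ and $n+1$. Bilinear interpolation and the damped Jacobi matrix are
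\[
P_N=J_{n_2}\otimes J_{n_1},\qquad S_N=I_N-\frac{\omega}{a_0}A_N,\qquad 0<\omega<\frac{2a_0}{\|\F\|_\infty}.
\]
This range of $\omega$, which contains $(0,1)$, is assumed throughout. With $\nu\ge1$ post-smoothing steps, the iteration matrix is
\[
TGM=S_N^\nu G_N,\qquad G_N=I_N-P_N(P_N^TA_NP_N)^{-1}P_N^TA_N.
\]
Here $G_N$ is the $A_N$-orthogonal projector onto the kernel of $P_N^TA_N$.

The \emph{smoothing property} with constant $\delta>0$ and the \emph{approximation property} with constant $\xi>0$ require, for all $\x\in\mathbb C^N$,
\begin{align}
\|S_N\x\|_{A_N}^2&\le\|\x\|_{A_N}^2-\frac{\delta}{a_0}\|A_N\x\|^2,\label{eq:smo}\\
a_0\min_{\y}\|\x-P_N\y\|^2&\le\xi\,\|\x\|_{A_N}^2.\label{eq:app}
\end{align}
These are the two conditions of \cite{RS}, written for $D_N=a_0I_N$.

\subsection{Convergence analysis}\label{sec:conv}

\begin{lem}\label{lem:smo}
Property \eqref{eq:smo} holds with
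\begin{equation}\label{eq:delta}
\delta=\omega\Big(2-\omega\,\frac{\|\F\|_\infty}{a_0}\Big)\in(0,1].
\end{equation}
\end{lem}

\begin{proof}
Expand
$\|S_N\x\|_{A_N}^2=\|\x\|_{A_N}^2-\frac{2\omega}{a_0}\|A_N\x\|^2+\frac{\omega^2}{a_0^2}\|A_N\x\|_{A_N}^2$,
and use $A_N\le\|\F\|_\infty I_N$ in the last term. Finally, $0<\delta\le\omega(2-\omega)\le1$.
\end{proof}

Let $Q_n$ be the Euclidean orthogonal projector onto the range of $J_n$. Then $\Pi_N=Q_{n_2}\otimes Q_{n_1}$ is the orthogonal projector onto the range of $P_N$.

\begin{lem}\label{lem:app}
We have $a_0(I_N-\Pi_N)\le\frac2\rho A_N$. Equivalently, \eqref{eq:app} holds with $\xi=2/\rho$.
\end{lem}

\begin{proof}
Let $\x\in\mathbb C^n$, put $x_0=x_{n+1}=0$, and interpolate $\x$ from its coarse values. The error is zero at the coarse nodes. At any other node $i$ its squared modulus is
\[
\Big|x_i-\frac{x_{i-1}+x_{i+1}}2\Big|^2\le\frac12|x_i-x_{i-1}|^2+\frac12|x_{i+1}-x_i|^2 .
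\]
No two such nodes are adjacent, so the sum over them is at most $\frac12\sum_{i=0}^n|x_{i+1}-x_i|^2=\x^*T_n(1-\cos\theta)\x$. The error of the orthogonal projection is no larger. Together with Proposition~\ref{pro:symbol}, this gives
\begin{equation}\label{eq:1d}
I_n-Q_n\le T_n(1-\cos\theta)\le\frac{2}{b_\gamma}\,T_n(q_\gamma).
\end{equation}
Therefore
\[
I_N-Q_{n_2}\otimes Q_{n_1}
\;\le\; I_{n_2}\otimes(I_{n_1}-Q_{n_1})+(I_{n_2}-Q_{n_2})\otimes I_{n_1}
\;\le\;\frac{2}{\min\{a_x,a_y\}}\,A_N .
\]
The first inequality holds because its two sides differ by $(I_{n_2}-Q_{n_2})\otimes(I_{n_1}-Q_{n_1})\ge0$. The second follows from \eqref{eq:1d} and \eqref{eq:A}.
\end{proof}

The two lemmas give the main result.

\begin{theorem}\label{thm:main}
Let $\alpha,\beta\in(1,2]$, $d,e,r,s>0$, $n_1,n_2\ge2$, $\nu\ge1$ and $0<\omega<2a_0/\|\F\|_\infty$. Then the smoothing property holds with $\delta$ as in \eqref{eq:delta}, the approximation property holds with $\xi=2/\rho$, and
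\[
\|TGM\|_{A_N}\le\sqrt{1-\frac{\delta\rho}{2}}<1 .
\]
\end{theorem}

\begin{proof}
Only the last bound remains to be proved. Let $\z=G_N\x$. Then $\|\z\|_{A_N}\le\|\x\|_{A_N}$, and $A_N\z$ is orthogonal to the range of $P_N$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:app},
\[
\|\z\|_{A_N}^2=(A_N\z)^*(I_N-\Pi_N)\z\le\|A_N\z\|\,\sqrt{\frac{2}{\rho a_0}}\;\|\z\|_{A_N}.
\]
Hence $\|A_N\z\|^2/a_0\ge\frac\rho2\|\z\|_{A_N}^2$, and Lemma~\ref{lem:smo} gives
\[
\|S_N^\nu\z\|_{A_N}^2\le\|S_N\z\|_{A_N}^2\le\Big(1-\frac{\delta\rho}2\Big)\|\x\|_{A_N}^2 .\qedhere
\]
\end{proof}

The numbers $\delta$ and $\rho$ depend only on $\omega$ and on the symbol. So, for a fixed symbol and a fixed $\omega$, the bound is independent of $N$. It is also uniform in the fractional orders in the following sense.

\begin{cor}\label{cor:uniform}
Let $\omega\in(0,1)$, $\gamma_*\in(1,2]$ and $\kappa\ge1$. For all $N$, all $\alpha,\beta\in[\gamma_*,2]$ and all data with $\kappa^{-1}\le\frac{es}{dr}\le\kappa$,
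\[
\|TGM\|_{A_N}^2\le1-\omega(1-\omega)\,\frac{b_{\gamma_*}}{b_{\gamma_*}+4\kappa}.
\]
If $\alpha=\beta$, the fraction can be replaced by $1/(1+\kappa)$, for all orders in $(1,2]$.
\end{cor}

\begin{proof}
We have $\delta\ge2\omega(1-\omega)$. The ratios $a_x/a_y$ and $a_y/a_x$ are at most $4\kappa/b_{\gamma_*}$, and at most $\kappa$ if $\alpha=\beta$.
\end{proof}

\begin{rem}\label{rem:variants}
\rm The same proof covers two variants.
\begin{enumerate}
\item Theorem~\ref{thm:main} holds with the same $\delta$ and $\rho$ for the full matrix $\frac1rI_N+A_N$, smoothed with its own diagonal. Indeed, $(\frac1r+a_0)(I_N-\Pi_N)\le\frac2\rho(\frac1rI_N+A_N)$, and the shift does not increase the ratio $\|\F\|_\infty/a_0$.
\item Suppose that only the stronger direction is coarsened, say $P_N=I_{n_2}\otimes J_{n_1}$ with $a_x\ge a_y$. Then \eqref{eq:1d} gives $\xi=4$. For $\omega=1/2$ we obtain $\|TGM\|_{A_N}^2\le7/8$ for all $N,\alpha,\beta,d,e,r,s$. Semi-coarsening was proposed for anisotropic FDEs in \cite{DKMT}.
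\end{enumerate}
\end{rem}

\subsection{Sharpness of the constants}\label{sec:sharp}

This subsection is not used in the proof of Theorem~\ref{thm:main}. It shows that the dependence on $\delta$ and $\rho$ cannot be removed. Put
\[
\varepsilon=\max_{\ell=1,2}\frac{3+\log n_\ell}{n_\ell}.
\]

\begin{pro}\label{pro:sharp}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:lower}
\|TGM\|_{A_N}\ge1-\nu\omega(2\rho+\varepsilon).
\end{equation}
Moreover, if \eqref{eq:smo} and \eqref{eq:app} hold with constants $\delta'$ and $\xi'$, then $\delta'\le\delta+4\varepsilon$ and $\xi'\ge1/(2\rho+\varepsilon)$.
\end{pro}

\begin{proof}
For $k\ge2$, the coefficient $c_k$ in \eqref{eq:sum} is a convex combination of $g_k$ and $g_{k+1}$. By \eqref{eq:g} and $2\gamma\le\gamma+2$, it follows that $2c_k\le b_\gamma/(k(k-1))$. Also $2c_1\le b_\gamma$. The unit vector $\uu_t=n^{-1/2}({\rm e}^{\mathbf ijt})_{j=1}^n$ satisfies $\uu_t^*T_n(\cos k\theta)\uu_t=(1-\min\{k,n\}/n)\cos kt$. Hence
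\begin{equation}\label{eq:wave}
|\uu_t^*T_n(q_\gamma)\uu_t-q_\gamma(t)|\le\frac2n\sum_{k\ge1}c_k\min\{k,n\}
\le\frac{b_\gamma}{n}\Big(2+\sum_{k=2}^n\frac1{k-1}\Big)\le b_\gamma\,\frac{3+\log n}{n}.
\end{equation}

Testing $A_N$ with $\uu_{t_2}\otimes\uu_{t_1}$, where $(t_1,t_2)$ maximizes $\F$, shows that its largest eigenvalue $\lambda$ is at least $\|\F\|_\infty-a_0\varepsilon$. For a corresponding eigenvector, \eqref{eq:smo} gives $\delta'\le\omega(2-\omega\lambda/a_0)\le\delta+\omega^2\varepsilon$. Since $\omega<2$, the bound on $\delta'$ follows.

By symmetry, assume $a_y\le a_x$. Choose a unit vector $\y\in\ker J_{n_2}^T$ and let $\z=\y\otimes\uu_0$. Then $\|\z\|=1$ and $P_N^T\z=0$. From \eqref{eq:wave}, $q_\alpha(0)=0$ and $q_\beta\le2b_\beta$ we get
\[
\|\z\|_{A_N}^2\le a_x\varepsilon+2a_y\le a_0(2\rho+\varepsilon).
\]
The left side of \eqref{eq:app} equals $a_0$ at $\z$, which proves the bound on $\xi'$.

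Finally, let $\x=A_N^{-1}\z$. Then $G_N\x=\x$ and $1=\z^*A_N\x\le\|\z\|_{A_N}\|\x\|_{A_N}$. The spectrum of $S_N$ lies in $[-1,1]$, where $1-t^\nu\le\nu(1-t)$. So $A_N(I_N-S_N^\nu)\le\frac{\nu\omega}{a_0}A_N^2$, and
\[
\|TGM\|_{A_N}\ge\frac{\x^*A_NS_N^\nu\x}{\|\x\|_{A_N}^2}
\ge1-\frac{\nu\omega}{a_0\|\x\|_{A_N}^2}
\ge1-\frac{\nu\omega}{a_0}\|\z\|_{A_N}^2 .
\]
This proves \eqref{eq:lower}.
\end{proof}

\begin{cor}\label{cor:iff}
Consider a sequence of problems as in Theorem~\ref{thm:main}, with $\nu$ fixed and $\min\{n_1,n_2\}\to\infty$. All the other data may vary.
\begin{enumerate}
\item The smoothing and approximation properties hold with constants independent of the problem if and only if $\inf\delta\rho>0$.
\item If $\omega\in(0,1)$ is fixed, then $\sup\|TGM\|_{A_N}<1$ if and only if $\inf\rho>0$.
\end{enumerate}
\end{cor}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}, because $\delta,\rho\le1$ and, in the second case, $\delta\ge2\omega(1-\omega)$. Necessity follows from Proposition~\ref{pro:sharp}, because $\varepsilon\to0$ and each $\delta$ and $\rho$ is positive.
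\end{proof}

The conclusion of \cite[Theorem~4.6]{MDDM} includes the two properties. Hence, whenever that conclusion holds uniformly along such a sequence, it follows from Theorem~\ref{thm:main}.

\section{Examples}\label{sec:ex}

Both examples satisfy $1/r=o(1)$ and $s/r=\mathcal O(1)$. We work on the unit square with $d=e=1$, $\omega=1/2$ and $\nu=1$, so that \eqref{eq:lower} reads $\|TGM\|_{A_N}\ge1-\rho-\varepsilon/2$.

\subsection{Example 1: dependence on the matrix size}

Take $\alpha=1.8$ and $\beta=1.6$, the orders of the first test in \cite{MDDM}. Let $n_1=n_2=n$, $h=1/(n+1)$ and $\triangle t=1/n$. Then $1/r=2nh^{1.8}\to0$ and $s/r=h^{0.2}\to0$. Since $\rho\le a_y/a_x\le h^{0.2}$, we have $\|TGM\|_{A_N}\to1$. So an upper bound on $s/r$ does not give a constant $c<1$ independent of $N$. The decay of $\rho$ is slow, since $h^{0.2}>1/3$ for all the sizes $n\le2^7$ tested in \cite{MDDM}.

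\subsection{Example 2: dependence on the fractional orders}

Take $\beta=3/2$, $\alpha\in(1,3/2)$, $n_1+1=\lceil(n_2+1)^{\beta/\alpha}\rceil$ and $\triangle t=h_x$. As $n_2\to\infty$, we have $1/r=2h_x^{\alpha-1}\to0$, $s/r\to1$ and $\rho\to b_\alpha/(b_\alpha+b_\beta)\le2(\alpha-1)$. Therefore
\[
\liminf_{N\to\infty}\|TGM\|_{A_N}\ge3-2\alpha .
\]
The right side tends to $1$ as $\alpha\to1$. So no constant $c<1$ serves for all $\alpha,\beta\in(1,2)$, even when $s/r\to1$.

\section{Conclusions}\label{sec:concl}

For the CN-WSGD matrix with constant coefficients, equal on the left and on the right, two-grid convergence reduces to the matrix inequality $a_0(I_N-\Pi_N)\le\frac2\rho A_N$. This inequality follows from the signs of the weights and a one-dimensional estimate. It yields the theorem of \cite{MDDM} with explicit constants, under a condition that is necessary for its conclusion. We have not treated variable coefficients or the V-cycle, which are discussed in \cite{MDDM} outside that theorem.

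\end{document}
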